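# Direction-only Orientation Alignment of Large Triangulated Networks: A Hyperbolic Error Law in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that measure directions to their neighbors can use these measurements to align their coordinate frames. In the plane, the usual first step converts the two directions on each edge into a relative orientation. A method that keeps only these relative orientations loses alignment over long distances at every positive noise level. This work shows that the directions themselves are not subject to that limit.

We consider stationary agents at unknown positions that form a uniformly shaped triangulation of a simply connected planar region. The angular errors are independent, bounded, centered and of small fixed size $\sigma$, with a known density of finite Fisher information. The minimax mean-square misalignment of two agents is then of order $\min\{1,\sigma^2d\}$, uniformly in the size of the network. Here $d$ is one plus a discrete hyperbolic distance between the agents. In particular, agents that are closer to each other than to the boundary can be aligned with error $O(\sigma)$, however many hops separate them. No one-way leader-follower scheme achieves this.

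We also treat uniformly meshed, round convex networks in three dimensions in which four widely spread agents see one another. There, arbitrary small direction errors of size $\varepsilon$ cause a root-mean-square misalignment of only $O(\varepsilon)$, again independently of size. The results concern attainable accuracy, and the estimators are not claimed to be computationally efficient.

## I. Introduction

A team of vehicles or sensors can act on shared geometric information only after its members have agreed on a coordinate frame. A camera gives an agent the directions to its neighbors in its own frame, so it is natural to base this agreement on directions alone. For a large team, the central question is how far the agreement can be carried when every measurement is slightly wrong.

In the plane, the two directions measured along an edge give the relative orientation of its end agents. Alignment then becomes synchronization on the circle [2], [3]. In space this reduction is unavailable. Tran, Ahn and Kim [1] proposed a leader-follower law that acts on direction vectors without forming relative orientations, and analyzed its almost global convergence under exact measurements. Related observers appear in [4]–[6]. These works study convergence on a given network. They do not determine how accuracy scales with its size, or whether anything is gained by keeping the directions.

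For relative measurements the scaling is well understood. The error variance is governed by effective resistance [7], [8], which grows logarithmically with distance in planar networks. Abbe, Massoulié, Montanari, Sly and Srivastava [9] proved that, for smooth positive noise densities, distant orientations on the planar grid cannot be estimated better than by guessing. This is an analogue of the Mermin–Wagner theorem, and it suggests that large planar networks cannot be aligned from local measurements.

In this work we show that the obstruction is created by the reduction to relative orientations. Directions also record the shape of every triangle. A deformation that preserves these shapes is conformal, and the rotation angle of a conformal map is a harmonic function. Orientation errors therefore cannot accumulate freely in the interior of the network.

The contributions are the following.

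- First, for uniformly triangulated planar discs with small, independent, bounded noise of known regular law, we find the minimax error for every pair of agents up to constants (Theorem 1). Effective resistance is replaced by hyperbolic distance. The result holds for the nonlinear model at a fixed noise level.
- Second, we show in the same model that one-way information flow, the planar counterpart of the architecture in [1], forces a logarithmic loss (Theorem 2).
- Third, we give a size-independent bound in three dimensions under worst-case errors, for round convex meshes with six additional long links (Theorem 3).

The mechanism has antecedents. Mermin [10] observed that a planar harmonic crystal keeps its directional order. John's theorem [11] controls rotation by strain in an averaged sense, and geometric rigidity yields rotational order in nonlinear crystal models [12]. Geodesists have studied linearized survey networks through continuum analogues [13]. We know of no earlier pairwise bound of the present kind at fixed noise.

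Random quasiconformal maps are studied in [14], and holomorphic deformation is used to control rotation in [15]. Our bias removal combines polynomial approximation, as in [16], with iterated bootstrap correction, as in [17]. Theorem 3 is a short consequence of Reshetnyak's stability theorem [18].

Section II gives preliminaries and states the problem. Section III presents the alignment law and the main theorems. Section IV gives examples, and Section V concludes. The longer proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

*Notation.* The plane is identified with $\mathbb C$, and $D(z,r)$ is an open disc. The distance from a real number $\alpha$ to $2\pi\mathbb Z$ is $|\alpha|_{\mathbb T}$. The average of a function $\psi$ over a set $S$ is $\langle\psi\rangle_S$. Positive constants $c,C$ may change from line to line. They depend only on the number $\Lambda$ and the density $\rho$ introduced below. We write $a\asymp b$ if $ca\le b\le Ca$.

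### A. Graph theory

**Definition 1.** Fix $\Lambda\ge2$. A *regular network* is the graph $\mathcal G=(\mathcal V,\mathcal E)$ of a finite triangulation of a closed simple polygon $\Omega$, with vertices at points $q_v$, such that:

- every edge has length at most $\Lambda$;
- any two disjoint cells (vertices, edges or triangles) are at distance at least $1$.

All angles between edges, including exterior angles, are then at least $c$, and all degrees are at most $C$. The *depth* of an agent $v$ is $\delta_v=1+\operatorname{dist}(q_v,\partial\Omega)$. It is comparable to one plus the number of hops from $v$ to the boundary. Define

$$
d(v,w)=1+\min_{\Gamma}\sum_{u\in\Gamma}\frac1{\delta_u}, \tag{1}
$$

where $\Gamma$ ranges over paths from $v$ to $w$. The sum is called the *weight* of the path. It is a discrete version of the hyperbolic length in $\Omega$.

A function $\psi$ on $\mathcal V$ is extended affinely to each triangle. Its energy is $\mathcal D(\psi)=\sum_{vw\in\mathcal E}(\psi_v-\psi_w)^2$, and $\int_\Omega|\nabla\psi|^2\le C\mathcal D(\psi)$. The effective resistance is $R_{\rm eff}(v,w)=\sup_\psi(\psi_v-\psi_w)^2/\mathcal D(\psi)$.

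### B. Quasiconformal maps

For a measurable $\nu$ with $\|\nu\|_\infty\le k<1$, let $f^\nu$ be the quasiconformal homeomorphism of $\mathbb C$ that fixes $0$ and $1$ and satisfies $\bar\partial f=\nu\,\partial f$. The function $\nu$ is its *Beltrami coefficient*. We use the following classical facts [19], [20], in which the constants depend on $k$.

**(Q1)** The value $f^\nu(z)$ depends holomorphically on $\nu$. With $f=f^\nu$, its derivative in a direction $\dot\nu$ satisfies

$$
|\dot f(z)|\le C\int\left|\frac{f(z)(f(z)-1)}{\zeta(\zeta-1)(\zeta-f(z))}\right|\,|\dot\nu(f^{-1}(\zeta))|\,dA(\zeta).
$$

**(Q2)** The maps $f^\nu$ are uniformly quasisymmetric and uniformly Hölder continuous in the spherical metric. Their Dirichlet integrals over any fixed disc are uniformly bounded.

**(Q3)** Two quasiconformal maps with the same coefficient on a domain differ by postcomposition with a conformal map. If $F$ and $g\circ F$ have coefficients $\mu$ and $\nu$, then the coefficient of $g$ at $F(z)$ is $\frac{\nu-\mu}{1-\bar\mu\nu}\,\frac{\partial F}{\overline{\partial F}}$.

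We also use a consequence of the Schwarz integral formula. If $b$ is holomorphic near $|t|\le1$ and $b(0)=0$, then

$$
|b(t)|\le \frac{C|t|}{1-|t|}\int_0^{2\pi}\big(\operatorname{Re}b(e^{\mathrm i\alpha})\big)^+d\alpha . \tag{2}
$$

### C. Problem formulation

Agent $v$ is stationary, with unknown position $p_v\in\mathbb C$ and unknown orientation $\theta_v$. Let $F_p:\Omega\to\mathbb C$ be the piecewise affine map with $F_p(q_v)=p_v$.

**Assumption 1.** The placement $p$ is *admissible*. This means that $F_p$ is locally injective and, on each triangle, has positive determinant and singular values in $[1/\Lambda,\Lambda]$.

The known drawing $q$ is only a chart for the graph. Every other regular drawing of the same oriented triangulation is admissible after enlarging $\Lambda$. Admissible placements also include spirals, in which the edges turn through arbitrarily large angles across the network.

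**Assumption 2.** On every edge $vw$, agent $v$ measures

$$
y_{vw}=\arg(p_w-p_v)-\theta_v+\sigma\xi_{vw}\pmod{2\pi},
$$

and agent $w$ measures $y_{wv}$. The variables $\xi_{vw}$ are independent and have a known common density $\rho$. This density is supported in $[-1,1]$, has mean zero, and satisfies $\sqrt\rho\in H^1(\mathbb R)$. Finally, $0<\sigma\le\sigma_0$, where $\sigma_0$ is a small constant depending only on $\Lambda$ and $\rho$.

One example is $\rho(t)=\cos^2(\pi t/2)$ on $[-1,1]$. An alignment law computes estimates $\hat\theta_v$ from the measurements, and each agent then turns its frame by $-\hat\theta_v$.

**Problem 1.** Under Assumptions 1 and 2, determine the smallest attainable misalignment

$$
\mathcal R(v,w)=\inf_{\hat\theta}\ \sup_{p,\theta}\ \mathbb E\,\big|(\hat\theta_v-\hat\theta_w)-(\theta_v-\theta_w)\big|_{\mathbb T}^2 ,\qquad v\ne w .
$$

## III. Orientation Alignment

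We first show that least squares estimates suitable *averages* of the orientations with the desired accuracy. We then use the triangle shapes to pass from an average to an individual agent.

### A. The least squares estimate

Let $x_j(p)$ be the angle at a corner $j$ of a triangle. Suppose that the corner runs counterclockwise from $vw$ to $vw'$. For small $\sigma_0$, the difference $y_{vw'}-y_{vw}$ determines the real number

$$
\tilde x_j=x_j(p)+\sigma(\xi_{vw'}-\xi_{vw}).
$$

We abbreviate these equations as $\tilde x=x+\sigma B\xi$.

There are real numbers $\varphi_{vw}=\varphi_{wv}\equiv\arg\frac{p_w-p_v}{q_w-q_v}$ such that, at every corner,

$$
\varphi_{vw'}-\varphi_{vw}=x_j(p)-x_j(q). \tag{3}
$$

Indeed, the right sides sum to zero around every triangle and every interior vertex, and $\Omega$ is simply connected. The numbers $\varphi_{vw}$ are unique up to a common multiple of $2\pi$.

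Fix a neighbor $v^+$ of each agent $v$, and put $\vartheta_v=\varphi_{vv^+}$. Then

$$
\theta_v\equiv\vartheta_v+\arg(q_{v^+}-q_v)-y_{vv^+}+\sigma\xi_{vv^+}, \tag{4}
$$

so it is enough to estimate $\vartheta$.

For an edge $vw$, equation (3) expresses $\vartheta_w-\vartheta_v$ as a signed sum over corners at $v$ and $w$. Replacing $x_j(p)$ by $\tilde x_j$ gives an observation $\vartheta_w-\vartheta_v+n_{vw}$. Let $\tilde\vartheta$ be a least squares fit to these observations, and put $X=\tilde\vartheta-\vartheta$.

Set $r_v=\delta_v/(10\Lambda^2)$. Call $v$ *deep* if $r_v\ge r_0$, where $r_0$ is a large constant fixed in Appendix B. For a deep agent we use the *local coordinate* $(z-q_v)/r_v$. In that coordinate, let $Q=[-1,1]^2$ and $D=D(0,4)$, and define

$$
\langle\psi\rangle_v=\langle\psi\rangle_Q,\qquad 
\|\psi\|_v=\sup_S|S|^2\,\big|\langle\psi\rangle_S-\langle\psi\rangle_Q\big| .
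$$

Here $S$ ranges over the dyadic subsquares of $Q$, and $|S|$ is area. If $v$ is not deep, put $\langle\psi\rangle_v=\psi_v$.

**Lemma 1.** For all agents $v,w$, we have $\mathbb E(\langle X\rangle_v-\langle X\rangle_w)^2\le C\sigma^2d(v,w)$. For every deep agent $v$, we have $\mathbb E\|X\|_v^2\le C\sigma^2$.

*Proof.* See Appendix A. ∎

### B. The correction at a single agent

It remains to estimate $A_v(p)=\vartheta_v-\langle\vartheta\rangle_v$, which is zero unless $v$ is deep. Fix a deep agent $v$.

The map $F_p$ is a local homeomorphism in the interior of $\Omega$, and it changes lengths of curves by a factor of at most $\Lambda$. By path lifting, it has a $\Lambda$-Lipschitz inverse branch on the disc $D(p_v,(\delta_v-1)/\Lambda)$. Hence

$$
F(z)=\big(F_p(q_v+r_vz)-p_v\big)/r_v
$$

is a $\Lambda$-bi-Lipschitz map on $D$, with $F(0)=0$.

The Beltrami coefficient of $F_p$ on a triangle $T$ is a constant $\mu_T=M_T(x_T)$, where $x_T$ consists of two angles of $T$. The shapes of all triangles lie in a compact family. Using a smooth cutoff, we may therefore take $M_T$ to be defined on $\mathbb R^2$, with $|M_T|\le\kappa<1$ and with derivatives of each order bounded uniformly in $T$. Fix $\kappa<\kappa_1<\kappa_2<1$.

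Identify a vector $\nu=(\nu_T)$ with the coefficient that equals $\nu_T$ on $T\cap D$ and vanishes outside $D$. Let $a=(q_{v^+}-q_v)/r_v$, and define

$$
\Psi(\nu)=\log\frac{f^\nu(a)}{a},\qquad Z_v(p)=A_v(p)-\operatorname{Im}\Psi(\mu(p)). \tag{5}
$$

The logarithm is the branch that is holomorphic on $\|\nu\|_\infty<1$ and vanishes at $\nu=0$.

The term $\Psi$ records the turning that the triangle shapes force between the scale of one edge and the scale $r_v$. The next lemma says that the remainder $Z_v$ can be read from coarse information.

**Lemma 2.** If $p,p'$ are admissible and $\|x(p')-x(p)\|_\infty\le\varepsilon\le c$, then

$$
|Z_v(p')-Z_v(p)|\le C\big(\varepsilon+\|\vartheta(p')-\vartheta(p)\|_v\big).
$$

*Proof.* See Appendix B. ∎

**Lemma 3.** There is an estimator $\hat\Psi_v$ such that $\mathbb E|\hat\Psi_v-\Psi(\mu(p))|^2\le C\sigma^2$ for every admissible $p$.

*Proof.* See Appendix C. ∎

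**Remark 1.** Substituting the measured angles into $\Psi$ may create a bias of order $\sigma^2$ at each of the $\log r_v$ dyadic scales. The proof of Lemma 3 removes this bias with increasing accuracy at the larger scales. This is what allows $\sigma$ to stay fixed as the network grows.

### C. The alignment law

For a deep agent $v$, consider the admissible placements $\hat p$ with $\|x(\hat p)-\tilde x\|_\infty<3\sigma$. Choose one that minimizes $\|\vartheta(\hat p)-\tilde\vartheta\|_v$ to within $\sigma$. The choice can be made measurably from a countable dense set. Put

$$
\hat A_v=Z_v(\hat p)+\operatorname{Im}\hat\Psi_v .
$$

For all other agents put $\hat A_v=0$. The proposed law is

$$
\hat\theta_v=\langle\tilde\vartheta\rangle_v+\hat A_v+\arg(q_{v^+}-q_v)-y_{vv^+}. \tag{6}
$$

**Theorem 1.** *Under Assumptions 1 and 2, for every regular network and all agents $v\ne w$,*

$$
c\min\{1,\sigma^2d(v,w)\}\le\mathcal R(v,w)\le C\min\{1,\sigma^2d(v,w)\}.
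$$

*The constants depend only on $\Lambda$ and $\rho$. The single law (6) attains the upper bound for all pairs.*

*Proof.* The true placement is a candidate for $\hat p$. Hence

$$
\|x(\hat p)-x(p)\|_\infty\le5\sigma,\qquad \|\vartheta(\hat p)-\vartheta(p)\|_v\le2\|X\|_v+\sigma .
$$

Lemmas 1–3 now give $\mathbb E|\hat A_v-A_v(p)|^2\le C\sigma^2$. By (4) and (6),

$$
\hat\theta_v-\theta_v\equiv\langle X\rangle_v+(\hat A_v-A_v(p))-\sigma\xi_{vv^+}.
$$

Subtract the same identity for $w$ and apply Lemma 1. This bounds the misalignment by $C\sigma^2d(v,w)$. It is also at most $\pi^2$. The lower bound is proved in Appendix D. ∎

**Remark 2.** The upper bound persists if further links are available. It also applies to the headings of agents in space that know the vertical direction, provided that their horizontal positions and azimuth measurements satisfy Assumptions 1 and 2.

### D. Relative orientations and leader-follower schemes

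Call a scheme *one-way* if the agents are ordered, starting with a leader $1$, and the estimate of $\theta_v-\theta_1$ uses only measurements between agents that come no later than $v$. No restriction is placed on memory, computation or the amount of information passed forward.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold in every regular network.*

*(i) Suppose that a scheme uses only the relative orientations $y_{uu'}-y_{u'u}+\pi$. Its worst-case mean-square misalignment of $v$ and $w$ is at least*

$$
c\min\{1,\sigma^2R_{\rm eff}(v,w)\}\ge c'\min\{1,\sigma^2\log|q_v-q_w|\}.
$$

*(ii) In a one-way scheme, let $v$ be the first agent with $|q_v-q_1|\ge L$, where $L\ge2$. Its worst-case mean-square misalignment with the leader is at least $c\min\{1,\sigma^2\log L\}$.*

*Proof.* See Appendix D. ∎

Part (i) is the known obstruction of [7]–[9], restated in our model for comparison. Part (ii) holds even when $v$ and the leader are far from the boundary. In that case Theorem 1 gives $O(\sigma^2)$, so measurements made downstream of an agent are essential.

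### E. Networks in three dimensions

In space, conformal maps form a finite-dimensional group. A few long links then suffice to control them, even when the errors are adversarial.

**Assumption 3.** The region $\Omega\subset\mathbb R^3$ is a convex polyhedron that lies between concentric balls of radii $L/\Lambda$ and $L$. It is triangulated by tetrahedra satisfying the two conditions of Definition 1, so the number of agents is $n\asymp L^3$. A placement is admissible if $F_p$ preserves orientation and is $\Lambda$-bi-Lipschitz, and four designated agents span a tetrahedron of volume at least $\lambda L^3$. The links are the mesh edges and the six pairs of designated agents.

Let $R_v\in SO(3)$ be the orientation of agent $v$, and let $b_{vw}=(p_w-p_v)/|p_w-p_v|$. In this subsection the constants depend on $\Lambda$ and $\lambda$, and matrices carry the Frobenius norm.

**Theorem 3.** *Let Assumption 3 hold, with $\varepsilon\le c$ and $L\ge C$.*

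*(i) Suppose that both ends of each link measure their direction $R_v^\top b_{vw}$ with an arbitrary error of size at most $\varepsilon$. Then every admissible $(p',R')$ consistent with the measurements satisfies*

$$
\min_{O\in SO(3)}\frac1n\sum_v\|R'_v-OR_v\|^2\le C\varepsilon^2 . \tag{7}
$$

*(ii) Suppose instead that each link measures $R_v^\top R_w$ with error at most $\varepsilon$. Then there are $R,R'$ consistent with the same measurements for which the left side of (7) is at least $c\min\{1,\varepsilon^2L^2\}$.*

*Proof.* See Appendix E. ∎

## IV. Examples

*Interior agents.* Suppose that $|q_v-q_w|$ is at most the distance of each of the two agents from $\partial\Omega$. A path along the segment $[q_v,q_w]$ has bounded weight, so $\mathcal R(v,w)\asymp\sigma^2$. By Theorem 2(i), relative orientations give an error bounded away from zero once $|q_v-q_w|\ge e^{1/\sigma^2}$.

*A round region.* Let $\Omega$ be convex, with $D(0,L/\Lambda)\subset\Omega\subset D(0,L)$ and $n\asymp L^2$ agents. Following the segments from $q_v$ and $q_w$ to the origin gives

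$$
d(v,w)\le C\big(1+\log(2L/\delta_v)+\log(2L/\delta_w)\big).
$$

At most $CLt$ agents have depth at most $t$. The law (6) therefore has mean-square misalignment $O(\sigma^2)$ on average over all pairs, for every $n$. For an agent near the origin and an agent on the boundary, $d\asymp\log n$, and a logarithmic loss is unavoidable.

## V. Conclusion

For uniformly triangulated planar networks with small bounded noise of known law, we have determined the best accuracy of direction-only alignment up to constants. It is governed by hyperbolic distance, so interior agents can be aligned over arbitrarily many hops. Both the reduction to relative orientations and one-way information flow destroy this property. In three dimensions, six long links give a size-independent average error on round convex meshes, even under worst-case perturbations.

It remains open whether a simple distributed feedback law attains the bound of Theorem 1. Unknown or unbounded noise laws and regions with holes are also not covered here.

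## Appendix

### A. Proof of Lemma 1

Let $\mathcal L$ be the graph Laplacian, and let $\ell$ be a linear functional that vanishes on constants. The normal equations give $\ell(X)=\sum_{vw}(\psi_w-\psi_v)n_{vw}$ with $\psi=\mathcal L^+\ell$. The errors $n_{vw}$ are centered and $O(\sigma)$, and each is correlated with at most $C$ others. Hence

$$
\mathbb E\,\ell(X)^2\le C\sigma^2\mathcal D(\mathcal L^+\ell)=C\sigma^2\sup_\psi\frac{\ell(\psi)^2}{\mathcal D(\psi)}. \tag{8}
$$

The Poincaré inequality on $Q$ gives $|\langle\psi\rangle_S-\langle\psi\rangle_Q|^2\le C|S|^{-1}\mathcal D(\psi)$. Therefore $\mathbb E\|X\|_v^2\le C\sigma^2\sum_S|S|^3\le C\sigma^2$, which is the second claim.

For the first claim, let $\mathcal E_u$ consist of the edges within $C$ hops of $u$ and, if $u$ is deep, the edges of all triangles meeting $D(q_u,3r_u)$. Let $\mathcal D_u$ be the energy on $\mathcal E_u$. For neighbors $u,u'$ we have

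$$
|\langle\psi\rangle_u-\langle\psi\rangle_{u'}|\le C\delta_u^{-1}\mathcal D_u(\psi)^{1/2}. \tag{9}
$$

If both agents are deep, move one averaging square linearly to the other. Its points move by $O(1)$, and the mean of $|\nabla\psi|$ on each intermediate square is at most $Cr_u^{-1}\mathcal D_u(\psi)^{1/2}$. Otherwise $\delta_u\le C$, and both terms in (9) are averages of values of $\psi$ within $C$ hops of $u$.

Let $\Gamma$ be a minimizing path in (1). Every edge $e\in\mathcal E_u$ is joined to $u$ by a path of bounded weight. Consider the first and last vertices $u$ of $\Gamma$ with $e\in\mathcal E_u$. By minimality, the part of $\Gamma$ between them has bounded weight. It follows that $\sum_{u\in\Gamma}\delta_u^{-1}\mathcal D_u(\psi)\le C\mathcal D(\psi)$.

Summing (9) along $\Gamma$ and using the Cauchy–Schwarz inequality gives

$$
|\langle\psi\rangle_v-\langle\psi\rangle_w|^2\le Cd(v,w)\mathcal D(\psi).
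$$

Now apply (8). ∎

### B. Proof of Lemma 2

We work in the local coordinate. Write $F,\mu,\vartheta$ for the objects attached to $p$, and $F',\mu',\vartheta'$ for those attached to $p'$. Put $\Delta=\varepsilon+\|\vartheta'-\vartheta\|_v$. We take $r_0$ large enough that $|a|\le1/2$ and that all triangles touching a triangle that meets $Q$ lie in $D$.

*1) A holomorphic deformation.* We have $\|\mu'-\mu\|_\infty\le C\varepsilon$. So we can choose $\tau=C\varepsilon\le1/2$ such that

$$
\nu_t=\mu+(t/\tau)(\mu'-\mu)
$$

satisfies $\|\nu_t\|_\infty\le\kappa_1$ for $|t|\le2$.

Let $g_t$ be the normalized quasiconformal map whose coefficient vanishes outside $F(D)$ and for which $F_t=g_t\circ F$ has coefficient $\nu_t$ on $D$. By (Q3), the coefficient of $g_t$ is holomorphic in $t$ and has modulus at most $1-c$. Also $F_0=F$ and $F_t(0)=0$.

By (Q2), the maps $F_t$ are uniformly quasisymmetric and Hölder continuous on $D$, with bounded Dirichlet integrals. Moreover $D(0,c)\subset F_t(D)\subset D(0,C)$. For distinct $z,z'\in D$, define

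$$
\ell_t(z,z')=\log\frac{F_t(z)-F_t(z')}{F(z)-F(z')},
$$

using the branch that is holomorphic in $t$ and vanishes at $t=0$.

*2) Two estimates along the deformation.* For $0<h<1$ and $z\in Q$,

$$
\big(\operatorname{Re}\ell_t(z+h,z)\big)^+\le C|F_t(z+h)-F_t(z)|/h .
$$

The right side is bounded in $L^2(Q)$, uniformly in $t$ and $h$. By (2) and Minkowski's inequality,

$$
\|\ell_\tau(\cdot+h,\cdot)\|_{L^2(Q)}\le C\varepsilon. \tag{10}
$$

Next, $F_t\circ(f^{\nu_t})^{-1}$ is a conformal map that fixes $0$. Its domain $f^{\nu_t}(D)$ and its range $F_t(D)$ both lie between $D(0,c)$ and $D(0,C)$. The Schwarz lemma, applied to this map and its inverse, gives $|F_t(a)|\asymp|f^{\nu_t}(a)|$.

Thus the holomorphic function $\ell_t(a,0)-\Psi(\nu_t)+\Psi(\mu)$ has bounded real part. It vanishes at $t=0$, so (2) gives

$$
\ell_\tau(a,0)=\Psi(\mu')-\Psi(\mu)+O(\varepsilon). \tag{11}
$$

*3) The conformal remainder.* By (Q3), $F'=k\circ F_\tau$ with $k$ conformal on $F_\tau(D)$. Both $F$ and $F'$ are orientation-preserving embeddings. Hence there is a continuous branch

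$$
\ell^*(z,z')=\log\frac{F'(z)-F'(z')}{F(z)-F(z')}
$$

on pairs of distinct points of $D$.

Let $z$ be a vertex, and move $z'$ along the opposite side of a triangle. Then $\operatorname{Im}\ell^*$ changes by the difference of the corresponding angles of $p'$ and $p$. By (3), we may choose the branch so that $\operatorname{Im}\ell^*=\varphi'-\varphi$ at the pair of endpoints of each edge near $Q$.

On a single triangle, $F'\circ F^{-1}$ rotates all directions by the same angle, up to $O(\varepsilon)$. Consequently, for $z\in Q$ and $z'$ in the same triangle,

$$
\operatorname{Im}\ell^*(z',z)=\vartheta'(z)-\vartheta(z)+O(\varepsilon). \tag{12}
$$

We can write

$$
\ell^*(z,z')=\ell_\tau(z,z')+\Theta(F_\tau(z),F_\tau(z')), \tag{13}
$$

where $\Theta(\zeta,\zeta')$ is a branch of $\log\frac{k(\zeta)-k(\zeta')}{\zeta-\zeta'}$. Since $k$ is univalent on a simply connected domain, $\Theta$ extends holomorphically across the diagonal. The function $\omega(\zeta)=\operatorname{Im}\Theta(\zeta,\zeta)$ is a harmonic branch of $\arg k'$.

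Take the pair $(z+h,z)$ in (13) and let $h\to0$. Equations (10) and (12), with Fatou's lemma, give

$$
\|\vartheta'-\vartheta-\omega\circ F_\tau\|_{L^2(Q)}\le C\varepsilon. \tag{14}
$$

*4) From averages to point values.* Put $\bar\omega=\langle\omega\circ F_\tau\rangle_Q$ and $\psi=\omega\circ F_\tau-\bar\omega$. By (14), $\|\psi\|_v\le C\Delta$.

Suppose $\psi\not\equiv0$. Let $z_0$ maximize $\operatorname{dist}(z,\partial Q)^4|\psi(z)|$ on $Q$, and put $\delta=\operatorname{dist}(z_0,\partial Q)$. Then $|\psi|\le16|\psi(z_0)|$ on $D(z_0,\delta/2)$.

By quasisymmetry, there is a radius $R$ such that

$$
F_\tau(D(z_0,\delta/2))\supset D(F_\tau(z_0),R),\qquad 
F_\tau(D(z_0,c\delta))\subset D(F_\tau(z_0),R/100).
$$

Since $\omega$ is harmonic, it follows that $|\psi-\psi(z_0)|\le|\psi(z_0)|/2$ on $D(z_0,c\delta)$. This disc contains a dyadic square of side comparable to $\delta$. Therefore $\delta^4|\psi(z_0)|\le C\|\psi\|_v$, and so $|\psi|\le C\Delta$ on $D(0,1/2)$.

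*5) Conclusion.* The set $F_\tau(D(0,1/2))$ contains a disc $D(0,c_1)$, on which $|\omega-\bar\omega|\le C\Delta$. Here $c_1$ depends only on $\Lambda$. By Hölder continuity, we can fix $r_0$ so large that $\zeta=F_\tau(a)$ satisfies $|\zeta|\le c_1/2$.

The interior estimate for conjugate harmonic functions gives $\log k'-\log k'(0)=O(\Delta)$ on $D(0,c_1/2)$. If $\Delta$ is small, this implies

$$
\Theta(\zeta,0)-\Theta(0,0)=\log\int_0^1\frac{k'(s\zeta)}{k'(0)}\,ds=O(\Delta).
$$

If $\Delta\ge c$, the same bound holds, because Koebe's distortion theorem bounds the left side by $C$. In both cases $\operatorname{Im}\Theta(\zeta,0)=\bar\omega+O(\Delta)$.

Using (13), (14) and (11), we obtain

$$
\begin{aligned}
A_v(p')-A_v(p)&=\operatorname{Im}\ell^*(a,0)-\langle\vartheta'-\vartheta\rangle_Q\\
&=\operatorname{Im}\ell_\tau(a,0)+O(\Delta)
=\operatorname{Im}\big(\Psi(\mu')-\Psi(\mu)\big)+O(\Delta).
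\end{aligned}
$$

This proves the lemma. ∎

### C. Proof of Lemma 3

*1) Decomposition into scales.* Let $J=\lfloor\log_2(1/|a|)\rfloor$. Put $a_s=2^sa$ for $0\le s<J$, and put $a_J=1$. Then $\Psi=\sum_{s=1}^J\Psi_s$, where

$$
\Psi_s(\nu)=\log\frac{f^\nu(a_{s-1})/f^\nu(a_s)}{a_{s-1}/a_s},\qquad\Psi_s(0)=0 .
$$

We claim that, for some $\gamma>0$ and all $\|\nu\|_\infty\le\kappa_1$,

$$
|\Psi_s(\nu)|\le C,\qquad|\partial_T\Psi_s(\nu)|\le\eta_s:=C2^{-\gamma s}, \tag{15}
$$

where $\partial_T=\partial/\partial\nu_T$.

Consider the normalized map $f(z)=f^\nu(a_sz)/f^\nu(a_s)$. Then $\Psi_s=\log(f(b)/b)$ with $b=a_{s-1}/a_s$ and $1/4\le|b|\le1/2$. By (Q2), $|f(b)|\asymp|f(b)-1|\asymp1$ for $\|\nu\|_\infty\le\kappa_2$. So $\operatorname{Re}\Psi_s$ is bounded there, and (2) gives the first bound in (15).

After this rescaling, each triangle has diameter at most $\Lambda2^{-s}$. Its image under $f$ has spherical diameter at most $C2^{-\gamma s}$. The kernel in (Q1) has three uniformly separated simple poles and decays like $|\zeta|^{-3}$. Its integral over a set of spherical diameter $h$ is therefore $O(h)$. This gives the second bound.

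*2) An inequality on polydiscs.* Let $\Phi$ be holomorphic and bounded by $K$ on $\{\|h\|_\infty<\beta\}$. Let the vectors $h^1,\dots,h^m$ have disjoint supports and norms at most $t\beta$, where $t\le1/2$. Then

$$
\sum_i|\Phi(h^i)-\Phi(0)|\le2Kt,\qquad
\sum_i|\Phi(h^i)-\Phi(0)-D\Phi(0)h^i|\le2Kt^2 . \tag{16}
$$

To prove this, let $\Phi^{(k)}$ be the homogeneous Taylor term of degree $k\ge1$. Cauchy's estimate gives $|\Phi^{(k)}(h)|\le K(\|h\|_\infty/\beta)^k$.

Fix unimodular numbers $\lambda_i$. Average $\Phi^{(k)}(\sum_i\zeta_i\lambda_ih^i)$ over independent uniform $k$th roots of unity $\zeta_i$. Only monomials involving a single support survive, so the average is $\sum_i\lambda_i^k\Phi^{(k)}(h^i)$. Choosing the phases $\lambda_i$ gives $\sum_i|\Phi^{(k)}(h^i)|\le Kt^k$. Summing over $k$ proves (16). The same Cauchy estimate with $k=1$ gives $\sum_T|\partial_T\Phi(0)|\le K/\beta$.

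Each noise variable affects at most two triangles, and each triangle is affected by at most six variables. The variables thus split into boundedly many classes, within which the affected sets of triangles are disjoint. We apply (16) to each class separately.

*3) Small scales.* Write $M(x)=(M_T(x_T))_T$ and $H(\xi)=\Psi_s(M(x+\sigma B\xi))$. Changing one noise variable changes $H$ by at most $C\sigma\eta_s$, by (15). By (16), the sum of the absolute changes over all variables is at most $C\sigma$, for any choice of replacement values. The Efron–Stein inequality gives

$$
\operatorname{Var}H\le C\sigma^2\eta_s . \tag{17}
$$

To bound the bias, form $\xi^t$ by keeping each coordinate of $\xi$ independently with probability $t$, and setting it to zero otherwise. Let $\xi'$ be an independent copy of $\xi$. Then

$$
\frac{d}{dt}\mathbb EH(\xi^t)=\sum_i\mathbb E\big[H(\xi^t;i\leftarrow\xi'_i)-H(\xi^t;i\leftarrow0)\big],
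$$

where the arrow indicates replacement of coordinate $i$.

Expand all terms about the common point $M(x+\sigma B\xi^t)$. By (16), the remainders sum to $O(\sigma^2)$. Since $\mathbb E\xi'_i=0$ and $M_T$ is smooth, the two arguments of $\Psi_s$ in the $i$th term differ in $\xi'$-expectation by $O(\sigma^2)$, on at most two triangles. The linear terms therefore sum to at most $C\sigma^2\sum_T|\partial_T\Psi_s|\le C\sigma^2$. Integrating in $t$ gives

$$
|\mathbb EH-\Psi_s(\mu)|\le C\sigma^2 . \tag{18}
$$

For $s\le1/\sigma$, we use the estimator $\hat\Psi^{(s)}=\Psi_s(M(\tilde x))$.

*4) Large scales.* For $s>1/\sigma$, put $N=\lceil s^{1/3}\rceil$. Let $\Phi_N$ be the Taylor polynomial of $\Psi_s$ of degree $N$ at zero. By Jackson's theorem, there are polynomials $M_T^N$ of degree at most $N$ that approximate $M_T$ on $[0,\pi]^2$ to within $CN^{-6}$.

For small $\sigma_0$, we have $\|M^N(x)\|_\infty\le(\kappa+\kappa_1)/2$. On that polydisc, $\Psi_s$ is $C$-Lipschitz for the maximum norm, and $\Phi_N$ approximates it to within $Ce^{-cN}$. Hence the polynomial $P=\Phi_N\circ M^N$, which has degree at most $N^2$, satisfies

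$$
|P(x)-\Psi_s(\mu)|\le CN^{-6}\le Cs^{-2}. \tag{19}
$$

Define the operator $\mathsf UP(z)=\mathbb EP(z+\sigma B\xi')$. It is known, because $\rho$ is known. The operator $I-\mathsf U$ lowers the degree of every polynomial. Therefore

$$
\hat P=\sum_{k=0}^{N^2}(I-\mathsf U)^kP
$$

satisfies $\mathsf U\hat P=P$. We take $\hat\Psi^{(s)}=\hat P(\tilde x)$, whose expectation is exactly $P(x)$.

It remains to bound its variance. The polynomial $\hat P$ is a combination of the $\mathsf U^jP$ with $j\le N^2$, and the absolute values of the coefficients sum to at most $2^{N^2+1}$. Each $\mathsf U^jP(\tilde x)$ is an average of terms $P(\tilde x+z)$ with $\|z\|_\infty\le2N^2$.

On the square $[-CN^2,CN^2]^2$, the polynomials $M_T^N$ and their gradients are bounded by $W=(CN)^{CN}$. This follows from the growth bound for polynomials bounded on an interval, together with Markov's inequality. On $\|\nu\|_\infty\le2W$, Cauchy's estimates and (15) give

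$$
|\Phi_N|\le(CW)^N,\qquad|\partial_T\Phi_N|\le\eta_s(CW)^N .
$$

Changing one noise variable moves $M^N(\tilde x+z)$ by at most $C\sigma W$. Repeating the proof of (17) with $\beta=W$ gives $\operatorname{Var}P(\tilde x+z)\le C\sigma^2\eta_s(CW)^{2N}$. By Minkowski's inequality,

$$
\operatorname{Var}\hat\Psi^{(s)}\le\sigma^2\eta_s\,e^{CN^2\log N}\le C\sigma^22^{-\gamma s/2}. \tag{20}
$$

*5) Summation.* Put $\hat\Psi_v=\sum_s\hat\Psi^{(s)}$. By (17)–(20), its root-mean-square error is at most

$$
C\sum_{s\le1/\sigma}\big(\sigma2^{-\gamma s/2}+\sigma^2\big)+C\sum_{s>1/\sigma}\big(\sigma2^{-\gamma s/4}+s^{-2}\big)\le C\sigma .
$$

This proves the lemma. ∎

### D. Lower bounds in Theorems 1 and 2

*1) Two scenarios.* Shifting one measurement by $b$ changes its law by at most $Cb^2/\sigma^2$ in squared Hellinger distance, because $\sqrt\rho\in H^1$. Suppose that two scenarios have noiseless measurements differing by amounts $b_{uu'}$, where

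$$
\sum b_{uu'}^2\le c\sigma^2 . \tag{21}
$$

Their data laws are then at total variation distance at most $1/2$. If their values of $\theta_v-\theta_w$ differ by $s\in[0,\pi]$, every estimator has mean-square error at least $s^2/16$ in one of them [21]. The first scenario below is always $p=q$, $\theta=0$.

*2) Relative orientations.* Choose $\psi$ with $\psi_v-\psi_w=1$ and $\mathcal D(\psi)=1/R_{\rm eff}(v,w)$. Take

$$
\theta'=c\min\{1,\sigma R_{\rm eff}(v,w)^{1/2}\}\,\psi .
$$

The shift of each relative orientation can be assigned to one of its two noise variables, and (21) holds. This gives the first bound in Theorem 2(i).

For the second bound, use the test function $\log(1+\min\{|q_u-q_v|,|q_w-q_v|\})$. Its energy is at most $C\log(1+|q_w-q_v|)$, because a disc of radius $R\ge1$ contains at most $CR^2$ agents.

*3) Conformal perturbations.* Let $c_0\le1/8$ be a small constant. Let $U$ be a simply connected domain containing $q_v$, $q_w$ and the $c_0$-neighborhood of every edge whose measurements are used. Suppose that $g$ is holomorphic on $U$ and that, for some $H\ge1/2$,

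$$
|g|\le CH,\qquad\int_U|g'|^2\le CH,\qquad|\operatorname{Im}(g(q_w)-g(q_v))|=H. \tag{22}
$$

Put $t=c\min\{\sigma H^{-1/2},H^{-1}\}$, with $c$ small. Let $h$ be a primitive of $e^{tg}$. For agents in $U$, define

$$
p'_u=h(q_u),\qquad\theta'_u=t\operatorname{Im}g(q_u).
$$

The derivative $h'$ is uniformly close to $1$, so each edge vector in $U$ changes by a small relative amount. Any placement with this property on all edges is admissible. Indeed, its affine pieces are close to the identity. Its angle sums remain $2\pi$ at interior vertices and stay below $2\pi$ at boundary vertices.

The measurement from $u$ to $u'$ shifts by

$$
b_{uu'}=\arg\int_0^1\exp\Big(t\big[g(q_u+s(q_{u'}-q_u))-g(q_u)\big]\Big)\,ds .
$$

Hence $|b_{uu'}|\le Ct\max_{[q_u,q_{u'}]}|g'|$. The mean value inequality for $|g'|^2$, together with the bounded overlap of the edge neighborhoods, gives $\sum b_{uu'}^2\le Ct^2H$. Thus (21) holds. The orientation difference changes by $tH$, so the mean-square error is at least $c\min\{1,\sigma^2H\}$.

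*4) Lower bound in Theorem 1.* Let $U$ be the open $c_0$-neighborhood of $\Omega$. The boundary angles stay away from $0$ and $2\pi$, and nonadjacent sides are at distance at least $1$. So for small $c_0$ the added set is a collar, and $U$ is simply connected.

Let $\chi$ map $U$ conformally onto the unit disc, with $\chi(q_v)=0$ and $\chi(q_w)=\varrho>0$. Set

$$
g=-\mathrm i\log(1-\varrho\chi),\qquad H=-\log(1-\varrho^2).
$$

Then $|g|\le H+C$, $\int_U|g'|^2=\pi H$, and $\operatorname{Im}(g(q_w)-g(q_v))=H$. Koebe's one-quarter theorem gives

$$
H+\log4\ \ge\ \log\frac{1+\varrho}{1-\varrho}\ \ge\ \frac12\inf\int\frac{|dz|}{\operatorname{dist}(z,\partial U)},
$$

where the infimum is over curves in $U$ from $q_v$ to $q_w$.

Cut such a curve into arcs of length $1/4$, the last possibly shorter. Assign to each arc a vertex $u$ of a triangle nearest to its initial point. Consecutive triangles are at distance less than $1$, so they intersect. Also $\operatorname{dist}(z,\partial U)\le C\delta_u$ on the arc. This produces a path from $v$ to $w$ whose weight is at most $C$ times one plus the integral.

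Therefore $H\ge c\,d(v,w)-C$. If $d(v,w)$ exceeds a suitable constant, step 3 gives the lower bound. Otherwise, change only $\theta_v$, by $c\sigma$, and use step 1.

*5) One-way schemes.* Translate so that $q_1=0$, and put $R=|q_v|\ge L$. All edges available to $v$ lie in $\overline{D(0,R)}$. On $U=D(0,R+1)$, take

$$
g(z)=-\mathrm i\log\Big(1-\frac{R}{R+2}\,\frac z{q_v}\Big).
$$

This satisfies (22) for the pair $1,v$, with $H=\log((R+2)/2)\ge c\log L$.

Let $\Pi$ be the nearest-point projection onto $\overline{D(0,R)}$. Extend the placement of step 3 to all agents by $p'_u=q_u+(h-\mathrm{id})(\Pi q_u)$. The added function has a small Lipschitz constant, so $p'$ is admissible. Step 3 now proves Theorem 2(ii). ∎

### E. Proof of Theorem 3

We use the following case of Reshetnyak's theorem for John domains [18]. Let $U\subset\mathbb R^3$ be a bi-Lipschitz image of the unit ball. Let $G$ be an orientation-preserving $(1+\varepsilon)$-quasiconformal map on $U$, with $\varepsilon\le c$. Then there is an orientation-preserving Möbius map $\Gamma$ such that

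$$
\|D(\Gamma\circ G)-I\|_{L^4(U)}\le C\varepsilon . \tag{23}
$$

The constants depend only on the bi-Lipschitz constant of $U$.

(i) Rescale lengths by $1/L$, and translate both placements into a bounded set. Put $S_v=R'_vR_v^\top$. On each link, $|b'_{vw}-S_vb_{vw}|\le2\varepsilon$.

Consider a mesh tetrahedron, or the tetrahedron of the designated agents. It is uniformly nondegenerate, and its face angles in the two placements agree to $O(\varepsilon)$. By the law of sines, its edge lengths are proportional up to factors $1+O(\varepsilon)$. The affine map between its two placements therefore has linear part

$$
sS_v+O(\varepsilon),\qquad s\asymp1, \tag{24}
$$

for each of its vertices $v$.

In particular, $G=F_{p'}\circ F_p^{-1}$ is $(1+C\varepsilon)$-quasiconformal on $U=F_p(\operatorname{int}\Omega)$. Apply a similarity to $(p',R')$ so that the designated agents satisfy $p'_k=p_k+O(\varepsilon)$. Take $\Gamma$ from (23). By Morrey's inequality, after a translation we have $|\Gamma\circ G-\mathrm{id}|\le C\varepsilon$ on $\overline U$. Thus $\Gamma$ moves each of the four points $p'_k$ by $O(\varepsilon)$.

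Lift points to the light cone of the form with signature $(4,1)$ by

$$
\iota(z)=\big(z,\tfrac{1-|z|^2}2,\tfrac{1+|z|^2}2\big),\qquad\langle\iota(z),\iota(z')\rangle=-\tfrac12|z-z'|^2 .
$$

The map $\Gamma$ is represented by a matrix $\boldsymbol\Gamma\in SO(4,1)$ with $\boldsymbol\Gamma\iota(p'_k)=s_k\,\iota(\Gamma p'_k)$ and $s_k>0$. Comparing inner products gives $s_js_k=1+O(\varepsilon)$ for $j\ne k$. Hence $s_k=1+O(\varepsilon)$ for every $k$.

The four vectors $\iota(p'_k)$ span a uniformly nondegenerate hyperplane, on which $\boldsymbol\Gamma$ is within $O(\varepsilon)$ of the identity. It sends the unit normal to plus or minus itself, up to $O(\varepsilon)$, and the determinant forces the plus sign. So $\boldsymbol\Gamma=I+O(\varepsilon)$, and $D\Gamma=I+O(\varepsilon)$ on bounded sets.

Equation (23) now gives $\|DG-I\|_{L^2(U)}\le C\varepsilon$. Since $S_v$ is the rotation nearest to $sS_v$, we have $\|S_v-I\|\le2\|sS_v-I\|$. Apply (24) and sum over the mesh tetrahedra, which have comparable volumes. This proves (7).

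(ii) Return to the original scale. Let $\psi_v$ be the distance from $q_v$ to the nearest designated agent, divided by $L$. Take $R_v=I$, and let $R'_v$ be the rotation about a fixed axis through the angle $c\min\{1,\varepsilon L\}\psi_v$.

Both scenarios are consistent with measuring the identity on every link. For a small constant $c_1$, a fixed fraction of the agents have $\psi_v\le c_1$, and a fixed fraction have $\psi_v\ge2c_1$. The rotations $R'_v$ in these two groups differ by at least $c\min\{1,\varepsilon L\}$. No single rotation $O$ is closer than half that distance to members of both groups, which gives the claim. ∎
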